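\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\ie}{\emph{i.e.}, }
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Vertices Instead of Coverings:\\[1mm]
A Short Proof that Almost 1-bit Consistent\\[1mm] Sparse Vectors Are Close}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this note, we give a short and self-contained proof of a theorem of
Jacques, Degraux and De Vleeschouwer: two sparse unit vectors are close
as soon as few of their Gaussian measurements differ in sign. The proof
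moves the two vectors to vertices of their quantization cells, and then
takes one union bound over pairs of vertices. It needs no covering of
the sphere, no estimate of small measurements and no symmetrization.
One numerical constant of the original statement has to be corrected:
its leading factor $2$ is contradicted by an explicit example. We prove
the theorem on its whole parameter range with the factor $\pi$, and we
show that no smaller factor is valid.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In 1-bit Compressed Sensing (CS), a $K$-sparse unit vector of $\Rbb^N$
is known only through the signs of $M$ linear measurements~\cite{BB}.
The accuracy of any decoder then depends on how far apart two vectors
with similar signs can be. For Gaussian measurements, Jacques, Degraux
and De Vleeschouwer \cite[Theorem~1]{JDD} answered this question while
analyzing their \emph{quantized iterative hard thresholding} algorithm.
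With high probability, any two such vectors disagreeing on at most $r$
signs lie within a distance $\delta$, once $M$ exceeds a multiple of
$\delta^{-1}(K\log(N/\delta)+r\log M)$. The difficulty is that
infinitely many pairs must be controlled at once, and two techniques are
commonly used for this.

First, the signal set can be covered by small balls. The proof in
\cite{JDD} is a reduction to the case $r=0$, which Jacques, Laska,
Boufounos and Baraniuk \cite[Theorem~2]{JLBB} treat in this way. Later
covering arguments reach more general sets and sensing models
\cite{OR,DM,CY}; a particularly short one is due to Bilyk and Lacey
\cite[Sec.~2]{BL}. Since the sign is discontinuous, all of them need an
additional step to pass from the centers to the balls, such as a bound
on the probability of separating two entire balls, a transversality
condition, or a uniform count of the small measurements. The covering
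radius is then tuned against the loss incurred in that step.

Second, one can count sign patterns. The Vapnik--Chervonenkis (VC)
dimension of sparse half-spaces is estimated in \cite{BL,AV}, and the
$\epsilon$-net theorem~\cite{HW} converts such an estimate into a bound
on the size of the cells. Written in full, this route involves a second
independent sample, a symmetrization and a bound on the growth function.

This note uses a finite set that is supplied by the measurements
themselves, namely the \emph{vertices} of the quantization cells. A
distant pair of vectors can be replaced by a distant pair of vertices
with no loss in $\delta$ or in $r$, so there is no approximation error
to control. Moreover, a vertex depends on $K-1$ rows of the sensing
matrix and is independent of all the others. Taking a union bound over
objects determined by a few samples is a classical idea, due to Clarkson
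in computational geometry~\cite{Cla} and to Littlestone and Warmuth in
learning theory~\cite{LW}. Our walk to a vertex is a spherical form of
the usual one in linear programming, and the polytope of consistent
estimates has been studied, for uniform noise, by Powell and
Whitehouse~\cite{PW}. The contribution here is to observe that these
ideas prove the theorem of \cite{JDD} directly, and with the optimal
leading constant.

That constant is not the printed one. As stated, with the factor
$2/\delta$, \cite[Theorem~1]{JDD} is false for very small failure
probabilities, a defect inherited from \cite[Theorem~2]{JLBB}. One can
either replace $2/\delta$ by $\pi/\delta$, or keep the hypothesis and
replace the distance $\delta$ by $\pi\delta/2$. We prove both versions,
with no other change, and Appendix~\ref{sec:sharpness} shows that
neither constant can be lowered. The orders of magnitude announced in
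\cite{JDD,JLBB} are unaffected.

\paragraph*{Conventions} The notation follows \cite{JDD}. We write
$[D]=\{1,\dots,D\}$, $\#\cl S$ for the size of a set $\cl S$, and
$\bs u_{\cl S}$ for the restriction of a vector $\bs u$ to $\cl S$. The
norm $\|\cdot\|$ is Euclidean and $S^{N-1}$ is its unit sphere in
$\Rbb^N$. For $1\leq K\leq N$, the set $\Sigma^*_K$ consists of the unit
vectors with at most $K$ non-zero entries. By
$\bs\Phi\sim\cl N^{M\times N}(0,1)$ we mean that the $M\times N$ matrix
$\bs\Phi$ has independent standard Gaussian entries. The function
$\sign$ acts entry by entry, with $\sign 0=-1$. Logarithms are natural.

\section{1-bit Sensing Model}
\label{sec:model}

A matrix $\bs\Phi\in\Rbb^{M\times N}$ encodes a vector $\bs u$ by the
string $\bs\varphi(\bs u):=\sign(\bs\Phi\bs u)$. Two strings are compared
through the fraction $d_H$ of positions where they differ, and two unit
vectors through their normalized angle
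$d_S(\bs u,\bs v):=\frac1\pi\arccos\scp{\bs u}{\bs v}$, for which
\begin{equation}
  \label{eq:chord}
  \|\bs u-\bs v\|=2\sin\big(\tfrac{\pi}{2}\,d_S(\bs u,\bs v)\big)
  \leq \pi\,d_S(\bs u,\bs v).
\end{equation}

We say that row $i$ \emph{separates} $\bs u$ and $\bs v$ if
$(\bs\Phi\bs u)_i(\bs\Phi\bs v)_i<0$. When
$\bs\Phi\sim\cl N^{M\times N}(0,1)$ and $\bs u,\bs v\in S^{N-1}$ are
fixed, it is well known~\cite{GW} that
\begin{equation}
  \label{eq:separation}
  \Pbb[\,\text{row $i$ separates $\bs u$ and $\bs v$}\,]=d_S(\bs u,\bs v).
\end{equation}
Indeed, the projection of the row on a plane containing $\bs u$ and
$\bs v$ has a uniform direction, and the separating directions form two
arcs, each of length $\pi d_S(\bs u,\bs v)$.

\section{Reduction to Vertices}
\label{sec:vertices}

The (closed) \emph{cell} of a unit vector $\bs a$ is
$$
\cl C(\bs a):=\{\bs u\in S^{N-1}:\ \varphi_i(\bs a)\,(\bs\Phi\bs u)_i\geq 0
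\ \text{ for all } i\in[M]\}.
$$
A \emph{vertex} is a unit vector $\bs u$ such that, for some
$\cl S\subseteq[N]$ and $\cl I\subseteq[M]$,
\begin{equation}
  \label{eq:vertex}
  \supp\bs u\subseteq\cl S,\qquad (\bs\Phi\bs u)_{\cl I}=\bs 0,\qquad
  \#\cl S=K,\qquad \#\cl I=K-1.
\end{equation}
All the geometry we need is contained in the next statement, which holds
for every matrix.

\begin{proposition}
\label{prop:vertex}
Let $M\geq K$ and $0<p<1/2$. If $\bs a,\bs b\in\Sigma^*_K$ satisfy
$d_S(\bs a,\bs b)>p$, then $\cl C(\bs a)$ contains a vertex $\bs u$ with
$d_S(\bs u,\bs b)>p$.
\end{proposition}

\begin{proof}
Fix $\cl S\supseteq\supp\bs a$ of size $K$. Call $\bs u\in\cl C(\bs a)$
\emph{admissible} if $\supp\bs u\subseteq\cl S$ and
$d_S(\bs u,\bs b)>p$; for instance, $\bs a$ is admissible. Choose an
admissible $\bs u$ for which $\cl I=\{i:(\bs\Phi\bs u)_i=0\}$ has maximal
size. It suffices to show that $\#\cl I\geq K-1$.

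Suppose not. The vectors $\bs w$ supported in $\cl S$ with
$(\bs\Phi\bs w)_{\cl I}=\bs 0$ then form a space of dimension at least
$2$, which contains a great circle through $\bs u$. Remove from this
circle the points with $\scp{\bs w}{\bs b}\geq\cos(\pi p)$. Since
$\cos(\pi p)>0$, they form a (possibly empty) arc shorter than a
half-circle. The remainder $\Gamma$ is therefore connected, and it
contains $\bs u$ as well as two antipodal points. In particular, every
linear form vanishes somewhere on $\Gamma$.

We can thus move $\bs u$ along $\Gamma$ until a measurement with index
outside $\cl I$ vanishes for the first time. No measurement has crossed
zero on the way, and those indexed by $\cl I$ are still zero. The point
reached is admissible and has more vanishing measurements than $\bs u$,
a contradiction.
\end{proof}

From now on, $\bs\Phi\sim\cl N^{M\times N}(0,1)$. The event to be
excluded is
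$$
\cl F(p,r):=\big\{\exists\,\bs a,\bs b\in\Sigma^*_K:\
d_H\big(\bs\varphi(\bs a),\bs\varphi(\bs b)\big)\leq\tfrac rM,\ \
d_S(\bs a,\bs b)>p\big\},
$$
and Prop.~\ref{prop:vertex} allows us to test it on finitely many pairs.

\begin{proposition}
\label{prop:union}
Let $0<p<1/2$, $r\geq 0$ and $n:=M-2(K-1)\geq 1$. If $B$ is a binomial
variable with $n$ trials and success probability $p$, then
$$
\Pbb[\cl F(p,r)]\ \leq\ V^2\ \Pbb[B\leq r],\qquad\text{where }\
V:=2\tbinom NK\tbinom M{K-1}.
$$
\end{proposition}

\begin{proof}
Let $\bs a,\bs b$ be as in $\cl F(p,r)$. Applying Prop.~\ref{prop:vertex}
to $(\bs a,\bs b)$ and then to $(\bs b,\bs u)$, we obtain vertices
$\bs u\in\cl C(\bs a)$ and $\bs v\in\cl C(\bs b)$ with
$d_S(\bs u,\bs v)>p$. By the definition of the cells, a row with
$\varphi_i(\bs a)=\varphi_i(\bs b)$ cannot separate them. Hence
\begin{equation}
  \label{eq:bad-pair}
  d_S(\bs u,\bs v)>p\quad\text{and at most $r$ rows separate $\bs u$ and $\bs v$.}
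\end{equation}

Almost surely, all the $(K-1)\times K$ submatrices of $\bs\Phi$ have rank
$K-1$, so each pair $(\cl S,\cl I)$ in \eqref{eq:vertex} defines exactly
two opposite vertices. Label a vertex by $\cl S$, $\cl I$ and the sign of
its first non-zero entry. There are $V$ labels, and the vertex with a
given label is a function of the rows in $\cl I$ only.

Fix two labels and condition on the rows they involve, of which there
are at most $2(K-1)$. The two vertices $\bs u,\bs v$ are now fixed, while
at least $n$ independent Gaussian rows remain. If $d_S(\bs u,\bs v)>p$,
each of these rows separates them with probability greater than $p$, by
\eqref{eq:separation}. So \eqref{eq:bad-pair} has probability at most
$\Pbb[B\leq r]$, and we sum over the $V^2$ pairs of labels.
\end{proof}

\section{Proximity Analysis}
\label{sec:proximity}

The theorem now follows from an estimate of the binomial tail.

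\begin{theorem}
\label{thm:main}
Consider $\bs\Phi\sim\cl N^{M\times N}(0,1)$ and parameters
$0\leq r\leq M/2$, $0<\eta\leq 1$, $0<\delta<1$ and $2\leq c\leq\pi$
such that
\begin{equation}
  \label{eq:numM}
  M-r\ \geq\ \tfrac{c}{\delta}\,\big(2K\log(N)+r\log(M)
  +4K\log(\tfrac{17}{\delta})+\log\tfrac{2e}{\eta}\big).
\end{equation}
With probability greater than $1-\eta$, all $\bs a,\bs b\in\Sigma^*_K$
obey
$$
d_H\big(\bs\varphi(\bs a),\bs\varphi(\bs b)\big)\leq\tfrac rM
\quad\Rightarrow\quad \|\bs a-\bs b\|\leq\tfrac{\pi}{c}\,\delta.
$$
\end{theorem}

For $c=2$ the hypothesis is exactly that of \cite[Theorem~1]{JDD}, and
for $c=\pi$ the conclusion is. (The value $\eta=0$, allowed there, is met
by no finite $M$.) For every $c$, the factor $\pi/c$ is the smallest
possible; see Appendix~\ref{sec:sharpness}.

\begin{proof}
Rounding $r$ down preserves \eqref{eq:numM}, so we take $r$ to be an
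integer. Set $p=\delta/c<1/2$ and $k=K-1$, and note that \eqref{eq:numM}
gives $n=M-2k>r$. If $B\leq r$, then some $n-r$ trials all fail. Using
$1-p\geq 1/2$, and then $1-p\leq e^{-p-p^2/2}$ and $M-r\geq M/2$, we get
$$
\Pbb[B\leq r]\ \leq\ \tbinom nr(1-p)^{n-r}\ \leq\ 4^kM^r(1-p)^{M-r}
\ \leq\ 4^kM^r\,e^{-p(M-r)}\,e^{-p^2M/4}.
$$
Next, the inequality $\binom Mk t^k\leq(1+t)^M\leq e^{tM}$ at $t=p^2/8$
gives
$$
V^2\ \leq\ 4N^{2K}\,(8/p^2)^{2k}\,e^{p^2M/4}.
$$
We multiply these two bounds. Since $4/p\leq 4\pi/\delta<17/\delta$,
Prop.~\ref{prop:union} and \eqref{eq:numM} yield
$$
\Pbb[\cl F(p,r)]\ \leq\ 4\,(\tfrac4p)^{4k}N^{2K}M^r e^{-p(M-r)}
\ \leq\ (\tfrac{17}{\delta})^{4K}N^{2K}M^r e^{-p(M-r)}
\ \leq\ \tfrac{\eta}{2e}\ <\ \eta.
$$
Outside $\cl F(p,r)$, every pair with $d_H\leq r/M$ has $d_S\leq p$, and
thus $\|\bs a-\bs b\|\leq\pi p$ by \eqref{eq:chord}.
\end{proof}

Estimating the same tail differently removes the factor $\log M$ attached
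to $r$. Such a linear dependence on $r$ is known from covering arguments
\cite{OR,CY}; here it is a direct corollary of Prop.~\ref{prop:union},
with explicit constants.

\begin{corollary}
\label{cor:linear}
Consider $\bs\Phi\sim\cl N^{M\times N}(0,1)$ with $M\geq 2K$, and let
$r\geq 0$ and $0<\eta\leq 1$. With probability at least $1-\eta$, all
$\bs a,\bs b\in\Sigma^*_K$ obey
$$
d_H\big(\bs\varphi(\bs a),\bs\varphi(\bs b)\big)\leq\tfrac rM
\quad\Rightarrow\quad
\|\bs a-\bs b\|\leq\frac{8\,\big(r+2K\log(MN)+\log\frac1\eta\big)}{M-2K+2}.
$$
\end{corollary}

\begin{proof}
Denote the last fraction by $4p$. If $p\geq 1/2$, there is nothing to
prove. Otherwise, Markov's inequality and $V\leq(MN)^K$ give
$$
\Pbb[B\leq r]\leq 2^r\,\mathbb E\,2^{-B}=2^r(1-p/2)^n\leq e^{r-np/2}
\leq\eta/V^2.
$$
We conclude by Prop.~\ref{prop:union} and \eqref{eq:chord}, as
$\pi p\leq 4p$.
\end{proof}

In particular, the distance is at most $\frac{K+r}{K}\,\delta$ when
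$M\geq 2K+\frac8\delta\big(2K\log(MN)+\log\frac1\eta\big)$. This is the
relation \cite[Eq.~(7)]{JDD} for which the theorem was originally needed.

\section{Conclusion}
\label{sec:conclusion}

We have derived the proximity of almost consistent sparse vectors from
two facts: a distant pair can be moved to a distant pair of vertices, and
a pair of vertices is independent of all but $2(K-1)$ rows. The Gaussian
distribution is used only through general position and the planar
identity \eqref{eq:separation}. As the reduction is exact, it also gives
the correct leading constant. It does rely on the signal set being cut
out of the sphere by finitely many subspaces, so it does not replace
covering arguments for compressible signals.

\appendix

\section{Sharpness of the leading constant}
\label{sec:sharpness}

This appendix is not needed for the proof of Theorem~\ref{thm:main}. It
explains why that theorem differs from \cite[Theorem~1]{JDD}, which
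asserts $\|\bs a-\bs b\|\leq\delta$ under \eqref{eq:numM} with $c=2$.

Take $N=K=2$, $r=0$, $\delta=1/2$, $\eta=e^{-200}$ and $M=1000$. For
$c=2$, the right-hand side of \eqref{eq:numM} is
$$
4\,\big(4\log 2+8\log 34+\log(2e)+200\big)<931,
$$
so the hypothesis holds. Two fixed unit vectors at an angle $\pi/6$ are
at a distance $2\sin(\pi/12)>0.51>\delta$. By \eqref{eq:separation}, all
their signs agree with probability $(5/6)^{1000}$, which exceeds $\eta$
because $\log(6/5)<1/5$. The printed statement therefore fails. The same
example applies to \cite[Theorem~2]{JLBB} as it appears in
arXiv:1104.3160, whose hypothesis is \eqref{eq:numM} with $c=2$, $r=0$
and $1/\eta$ in place of $2e/\eta$.

More generally, a single pair of vectors rules out any improvement of the
factor $\pi/c$.

\begin{proposition}
\label{prop:sharp}
Fix $N\geq K\geq 2$, $r\geq 0$, $c>0$ and $0<\lambda<\pi/c$. There exist
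$\delta,\eta\in(0,1)$ and $M\geq 2r$ satisfying \eqref{eq:numM}, and two
fixed vectors $\bs a,\bs b\in\Sigma^*_K$, such that
$$
\|\bs a-\bs b\|>\lambda\delta\qquad\text{and}\qquad
\Pbb[\bs\varphi(\bs a)=\bs\varphi(\bs b)]>\eta.
$$
\end{proposition}

\begin{proof}
Pick $\gamma$ with $\lambda/\pi<\gamma<1/c$. Comparing first-order terms
in $\delta$, we can fix $\delta\in(0,1)$ so small that $q=\gamma\delta$
satisfies
$$
2\sin(\pi q/2)>\lambda\delta\qquad\text{and}\qquad 1-q>e^{-\delta/c}.
$$
Let $\bs a=(1,0,\dots,0)$ and $\bs b=(\cos\pi q,\sin\pi q,0,\dots,0)$. By
\eqref{eq:chord} and \eqref{eq:separation}, we have
$\|\bs a-\bs b\|>\lambda\delta$ and
$\Pbb[\bs\varphi(\bs a)=\bs\varphi(\bs b)]=(1-q)^M$. Equality in
\eqref{eq:numM} defines $\eta=C\,M^re^{-\delta M/c}$, where $C>0$ does
not depend on $M$. This is smaller than $(1-q)^M$ for all large $M$.
\end{proof}

\end{document}
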